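\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ho}{\mathrm{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\cut}{\operatorname{cut}}

\title{Dimension-Free Landscape Equivalence for\\ Continuous Relaxations of Ising Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
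\maketitle

\begin{abstract}
The landscape equivalence theorem of Banerjee, Mahapatra and Chaudhury says that a box relaxation of an Ising problem has exactly the one-flip local minima of that problem. We show that the same relaxation, under the same hypotheses, also reproduces the landscape between the minima. The discrete energy barrier between any two spin states exceeds the continuous one by at most the top eigenvalue of the coupling matrix $J$. Measured from the ground state, it is also at most twice the continuous one. Both bounds are sharp, and neither depends on the number of spins or the external field. More generally, the discrete and continuous sublevel sets have the same persistent homology in degree $k-1$ up to an energy shift $O(k\|J\|)$, apart from a term that vanishes with the strength of the regularizer. This order is optimal for every $k$.
\end{abstract}

\section{Introduction}

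MAX-CUT, number partitioning and many other hard problems amount to minimizing an Ising energy $\cE(s)=-\frac12s^\top Js-h^\top s$ over $s\in\{-1,1\}^n$ \cite{lucas}. Gradient-based solvers let the spins range over $[-1,1]$ and search a continuous landscape instead. The difficulty of either search depends on where the local minima are, and also on how high one must climb to leave them.

Banerjee, Mahapatra and Chaudhury \cite{bmc} address the first point. They add a weak concave regularizer, called an attractor, to $\cE$. They then prove that the local minima of the resulting Hamiltonian $\cH$ are the one-flip local minima of $\cE$. Their theorem leaves the second point open. A continuous path can move all $n$ spins at once through the interior of the cube, so it might pass far below every sequence of single flips.

\medskip\noindent\textbf{Related Work.}
Rosenberg \cite{rosenberg} showed that relaxing a multilinear objective to the cube keeps its minimum value. Concave penalties that force binary solutions go back to Raghavachari \cite{ragh}, and Liu and Xiao \cite{liu} use the concave regime to recover ground states in simulated bifurcation. Besides \cite{bmc}, which is the closest work to ours, continuous and discrete local optimality have been related for independent sets \cite{alkhouri} and for MAX-CUT \cite{sun,kpp}. These correspondences concern optima and stationary points, and do not compare barriers.

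Discrete barriers in Ising machines have been mapped numerically \cite{dobrynin}. Saddles of soft-spin landscapes have been analysed for random couplings \cite{yamamura}, and persistent homology has been used to describe molecular landscapes \cite{mirth}. The nearest quantitative result we know is due to Guruswami et al.\ \cite[Theorem~26]{guruswami}: every graph with $m$ edges has a vertex ordering whose prefix cuts are at most $m/2+7m^{4/5}$. This can be read as rounding one straight path in a ferromagnet with error $7m^{4/5}$. We know of no earlier dimension-free comparison for general paths and couplings.

\medskip\noindent\textbf{Our Work.}
We keep the relaxation of \cite{bmc} and strengthen its landscape equivalence theorem (Theorem~\ref{thm:main}). Let $\Phi_\cE$ and $\Phi_\cH$ be the lowest levels at which two given spin states are joined by single flips and by a continuous path, respectively. Let $\rho$ be the height of the attractor in one coordinate, which may be taken arbitrarily small.
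\begin{itemize}
\item \textbf{Barriers:} For every Ising problem and every pair of states,
\[
\Phi_\cH-\rho\;\le\;\Phi_\cE\;\le\;\Phi_\cH+\min\{\lambda_{\max}(J),\ \Phi_\cH-\min\cE\}.
\]
None of the three constants can be improved.
\item \textbf{Topology:} In every degree $k-1$, the homology groups of the discrete and continuous sublevel sets are interleaved, with shifts at most $(2k-1)\rho$ and $(2k-\frac12)\|J\|$. A shift of $k\|J\|/2$ can be necessary.
\item \textbf{Local minima:} For strictly concave attractors, we replace the sufficient margin condition of \cite{bmc} by a necessary and sufficient one. This part is a small refinement of their argument.
\end{itemize}

Two ideas in the proof are borrowed. Moving in a concave direction until a coordinate saturates is the principle of pipage rounding \cite{ageev}. Deducing connectivity from a bound on Morse indices is the method of Andreotti and Frankel \cite{af}. The new ingredient is a spectral attractor, which creates enough concave directions at a cost independent of $n$.

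\section{Preliminaries}

\textbf{Notations:}
Write $\bbH_n=\{-1,1\}^n$ and $\bbQ_n=[-1,1]^n$. A \emph{face} $F$ of $\bbQ_n$ is obtained by fixing the coordinates outside a \emph{free set} $S$ to values $\pm1$. Its relative interior is $F^\circ$. When working on $F$, we identify it with $[-1,1]^S$, and $x$, $\nabla$ and $\nabla^2$ refer to the free coordinates only. A \emph{subcomplex} $L$ is a union of faces, and $L^{(\ell)}$ is the union of its faces of dimension at most $\ell$.

For a symmetric matrix $B$, we write $B_S$ for a principal submatrix and $\|B\|$ for the operator norm. The matrix $B_+$ is obtained by setting the negative eigenvalues of $B$ to zero. The symbol $\Ho_q$ denotes singular homology over a fixed field.

\medskip\noindent\textbf{Ising Model:}
Let $J\neq0$ be symmetric with zero diagonal, let $h\in\R^n$, and put
\[
\cE(x)=-\tfrac12x^\top Jx-h^\top x,\qquad x\in\bbQ_n .
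\]
Since $\cE$ is affine in each coordinate, its extrema on a face are attained at vertices. Its minimum on $\bbQ_n$ is denoted $\cE_{\min}$.

Flipping spin $i$ of $s\in\bbH_n$ changes the energy by $2u_i(s)$, where $u_i(s)=s_i(Js+h)_i$. The set of one-flip local minima is therefore $\loc(\cE)=\{s:u_i(s)\ge0\text{ for all }i\}$. We use two margins:
\[
\gamma=\min\{-u_i(s):u_i(s)<0\},\qquad
\gamma^*=\min_{s\notin\loc(\cE)}\ \max_i\,\big(-u_i(s)\big).
\]
The first is the margin of \cite{bmc}, and $0<\gamma\le\gamma^*$.

Let $\Lambda_k$ be the sum of the $k$ largest positive eigenvalues of $J$, or of all of them if there are fewer than $k$. Put
\begin{equation}\label{eq:eps}
\mu_\ell=\max_{1\le|S|\le\ell}\lambda_{\max}(-J_S),\qquad
\varepsilon_k=\Lambda_k+\tfrac{2k-1}{2}\,\mu_{2k-1}.
\end{equation}
Then $\mu_1=0$, so $\varepsilon_1=\Lambda_1=\lambda_{\max}(J)$. In general $\varepsilon_k\le(2k-\frac12)\|J\|$.

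\medskip\noindent\textbf{Discrete Landscape:}
For $s,s'\in\bbH_n$, the \emph{barrier level} is
\[
\Phi_\cE(s,s')=\min_{s=s^0,\dots,s^T=s'}\ \max_t\ \cE(s^t),
\]
where consecutive states differ in one spin. The \emph{discrete sublevel set} $K_c$ is the union of the faces all of whose vertices have energy below $c$. Thus $s$ and $s'$ lie in one component of $K_c$ exactly when $\Phi_\cE(s,s')<c$. Higher homology records finer structure. For example, $\Ho_1(K_c)$ detects pairs of low routes that cannot be deformed into one another below level $c$.

\section{Barriers and Topology of the Continuous Relaxation}

We first recall the relaxation, then introduce the spectral attractor, and then build up to the main theorem. The proofs are in Appendix~\ref{app}.

\subsection{Continuous Reformulation}

\begin{definition}[Concave attractors]\label{def:attr}
A \emph{concave attractor} is a continuous, even, concave function $f:[-1,1]\to\R$ with $f(1)=0$. Its \emph{height} is $\rho=f(0)$, so that $0\le f\le\rho$. Its Hamiltonian is
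\[
\cH(x)=\cE(x)+\sum_{i=1}^nf(x_i),\qquad x\in\bbQ_n .
\]
\end{definition}

\begin{remark}
In \cite{bmc} one has $h=0$, a box $[-\lambda,\lambda]^n$ and an attractor $f_\theta$. Rescaling space and energy turns this into Definition~\ref{def:attr}, with $f(t)=(f_\theta(\lambda t)-f_\theta(\lambda))/\lambda^2$. Their \emph{admissible} attractors become the twice differentiable $f$ with $f''<0$ on $(-1,1)$ and $0<-f'(1)<\gamma$. These have $\rho\le-f'(1)<\gamma$. Definition~\ref{def:attr} also allows $f=0$, which gives the plain multilinear relaxation.
\end{remark}

Let $\loc(\cH)$ be the set of local minimizers of $\cH$ on $\bbQ_n$. The continuous counterparts of $K_c$ and $\Phi_\cE$ are
\[
X_c=\{x\in\bbQ_n:\cH(x)<c\},\qquad
\Phi_\cH(s,s')=\inf_p\ \max_{0\le t\le1}\cH(p(t)),
\]
where $p$ ranges over continuous paths in $\bbQ_n$ from $s$ to $s'$.

\begin{definition}[Interleaving, cf.\ \cite{chazal}]
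For $\alpha,\beta\ge0$, the two landscapes are \emph{$(\alpha,\beta)$-interleaved in degree $q$} if there are linear maps
\[
i_c:\Ho_q(K_c)\to\Ho_q(X_{c+\alpha}),\qquad r_c:\Ho_q(X_c)\to\Ho_q(K_{c+\beta})\qquad(c\in\R)
\]
with two properties. They commute with the maps induced by raising $c$, and both $r_{c+\alpha}\,i_c$ and $i_{c+\beta}\,r_c$ are induced by inclusion.
\end{definition}

\subsection{A Spectral Attractor}

One concave direction lets us push a point to the boundary of a face without raising its energy. To push a whole path we need two such directions, and a $k$-dimensional family needs $k+1$. The classical penalty $\frac12\mu_n\sum_i(1-x_i^2)$ makes every direction concave, but it costs $n\mu_n/2$. We will add curvature only where $\cE$ lacks it.

Let $Y_k$ be the union of the faces for which $J_S$ has at most $k$ positive eigenvalues. By Cauchy interlacing, this property passes to subfaces. Also $Y_k\supseteq\bbQ_n^{(1)}$. On faces outside $Y_k$, the energy already has $k+1$ concave directions. For the faces in $Y_k$ we use
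\[
\tau(x)=\tr\big(D(x)^{1/2}JD(x)^{1/2}\big)_+,\qquad D(x)=\Diag(1-x_1^2,\dots,1-x_n^2).
\]
This function is continuous and nonnegative, and it vanishes on $\bbQ_n^{(1)}$. It appears only in the proofs.

\begin{lemma}\label{lem:tau}
Let $F$ be a face of dimension $m\ge1$.
\begin{enumerate}
\item[(i)] If $F\subseteq Y_k$, then $\tau\le\Lambda_k$ on $F$.
\item[(ii)] On $F^\circ$, the function $\tau$ is smooth and $x^\top\nabla\tau(x)\le0$.
\item[(iii)] At each point of $F^\circ$, the matrix $\nabla^2(\cE+\tau)$ has more than $m/2$ nonpositive eigenvalues.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ferro}
On every face $F\subseteq Y_1$,
\[
\cE(x)-\cE_{\min}-\tau(x)\ \ge\ x^\top\nabla\cE(x).
\]
\end{lemma}

\begin{remark}
Lemma~\ref{lem:tau}(i) bounds the cost of $\tau$ by the spectrum, which will give the additive estimates. Lemma~\ref{lem:ferro} bounds it at critical points by the height above the ground state, which will give the factor two.
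\end{remark}

\subsection{Landscape Equivalence Analysis}

The next two lemmas turn concave directions into statements about sublevel sets.

\begin{lemma}\label{lem:push}
Let $k\ge1$ and $\eta>0$. Let $L'\subseteq L$ be subcomplexes and let $g:L\to\R$ be continuous. For every face $F$ of $L$ not contained in $L'$, assume that $g$ is smooth on $F^\circ$, and that $\nabla^2g(x)$ has at least $k+1$ nonpositive eigenvalues whenever $x\in F^\circ$ and $x^\top\nabla g(x)\ge-\eta$. Then
\begin{equation}\label{eq:push}
\Ho_j\big(L\cap\{g<c\},\,L'\cap\{g<c\}\big)=0\qquad\text{for all }j\le k,\ c\in\R .
\end{equation}
The conclusion also holds for uniform limits of such functions $g$.
\end{lemma}

\begin{remark}\label{rem:push}
By the exact sequence of the pair, the inclusion of the smaller set in \eqref{eq:push} into the larger is an isomorphism on $\Ho_{k-1}$. For $k=1$, two points of the smaller set that are joined by a path in the larger set are therefore joined in the smaller one.
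\end{remark}

\begin{lemma}\label{lem:concave}
Let $L$ be a subcomplex. Let $g:L\to\R$ be continuous, concave on every face of $L$, and equal to $\cE$ at the vertices. Then for every $c$, the inclusion $L\cap K_c\cap\{g<c\}\subseteq L\cap\{g<c\}$ is an isomorphism on homology.
\end{lemma}

These four lemmas lead to the main result.

\begin{theorem}[Dimension-free landscape equivalence]\label{thm:main}
Let $f$ be a concave attractor of height $\rho$.
\begin{enumerate}
\item[(a)] \emph{Local minima.} If $f$ is strictly concave and differentiable on $[-1,1]$, then $\loc(\cH)=\loc(\cE)$ if and only if $-f'(1)\le\gamma^*$.
\item[(b)] \emph{Barriers.} For all $s,s'\in\bbH_n$,
\begin{gather}
\Phi_\cH(s,s')-\rho\ \le\ \Phi_\cE(s,s')\ \le\ \Phi_\cH(s,s')+\lambda_{\max}(J),\label{eq:add}\\
\Phi_\cE(s,s')-\cE_{\min}\ \le\ 2\big(\Phi_\cH(s,s')-\cE_{\min}\big).\label{eq:mult}
\end{gather}
\item[(c)] \emph{Topology.} For every $k\ge1$, the two landscapes are $\big((2k-1)\rho,\ \varepsilon_k\big)$-interleaved in degree $k-1$, where $\varepsilon_k\le(2k-\frac12)\|J\|$ is given by \eqref{eq:eps}.
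\end{enumerate}
\end{theorem}

\begin{remark}
Since $\gamma\le\gamma^*$, part (a) contains the theorem of \cite{bmc}. Parts (b) and (c) apply to every admissible attractor and need no margin condition. By the algebraic stability theorem \cite{chazal}, part (c) places the two persistence diagrams in degree $k-1$ within bottleneck distance $\max\{(2k-1)\rho,\varepsilon_k\}$.
\end{remark}

\subsection{Sharpness and Higher-Order Interactions}

\begin{proposition}\label{prop:sharp}
Take $h=0$ and $f(t)=\rho(1-t^2)$, which is admissible for $0<\rho<\gamma/2$.
\begin{enumerate}
\item[(i)] There is a three-spin model with $\lambda_{\max}(J)=1$ and $\cE_{\min}=-1$ in which one pair of states has $\Phi_\cE=1$ and $0\le\Phi_\cH\le2\rho$, while another pair has $\Phi_\cE=\Phi_\cH-\rho$.
\item[(ii)] For each $k\ge1$ there is a model with $n=2k^2$, $\|J\|=2k-1$ and $\varepsilon_k<2k^2$ in which every $(\alpha,\beta)$-interleaving in degree $k-1$ with $\alpha\le k^2$ has $\beta\ge k^2-n\rho$.
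\end{enumerate}
\end{proposition}

\begin{remark}
Let $\rho\to0$. Part (i) shows that all constants in Theorem~\ref{thm:main}(b) are optimal. Part (ii) shows that, for every $k$, the shift $\varepsilon_k$ in Theorem~\ref{thm:main}(c) can be replaced neither by $\varepsilon_k/2$ nor by $k\|J\|/2$.
\end{remark}

The definitions of $\cH$, $\Phi_\cE$ and $\Phi_\cH$ make sense for any multilinear polynomial $\cE$. In that generality we lose a logarithm.

\begin{proposition}\label{prop:higher}
Let $\cE$ be a multilinear polynomial of any degree with $\nabla^2\cE\succeq-\nu I$ on $\bbQ_n$, where $\nu\ge0$. For every concave attractor and every pair of states,
\[
\Phi_\cH-\rho\ \le\ \Phi_\cE\ \le\ \Phi_\cH+\tfrac32\,\nu\log(n+1).
\]
\end{proposition}

\section{Applications}

\paragraph{Spin-Glass Model.}
In the Sherrington--Kirkpatrick model, the couplings $J_{ij}$ with $i<j$ are independent $\mathcal N(0,1/n)$ variables, and $\lambda_{\max}(J)\to2$ in probability \cite{baiyin}. So with probability tending to one,
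\[
-\rho\le\Phi_\cE(s,s')-\Phi_\cH(s,s')\le2+o(1)
\]
holds simultaneously for all pairs of states and all external fields. The energies themselves are of order $n$, and so is the cost $n\mu_n/2$ of the classical concave penalty.

\paragraph{MAX-CUT.}
For a graph with weighted adjacency matrix $A$, take $J=-A/2$ and $h=0$. Then $\cE$ is a constant minus the multilinear cut value. Suppose two cuts are joined by a path of fractional cuts of value at least $v$. By \eqref{eq:add} with $f=0$, they are joined by single-vertex moves through cuts of value at least $v-|\lambda_{\min}(A)|/2$. In an unweighted graph of maximum degree $d$, the loss is at most $d/2$ edges.

\paragraph{Cutwidth.}
Applying \eqref{eq:add} to the main diagonal of the cube in a ferromagnet gives the following bound.

\begin{corollary}\label{cor:cutwidth}
A simple graph with $m\ge1$ edges and adjacency matrix $A$ has a vertex ordering in which every prefix cuts at most $(m+\lambda_{\max}(A))/2\le m/2+\sqrt{m/2}$ edges.
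\end{corollary}

The excess $\sqrt{m/2}$ is smaller than the $7m^{4/5}$ of \cite{guruswami}, although their ordering comes with an efficient algorithm and ours does not. Complete graphs show that the order $\sqrt m$ is necessary.

\section{Discussion}

\paragraph{Depth of Local Minima.}
The depth of a non-global local minimum is the least climb needed to reach a lower value. In the discrete landscape, the largest depth determines how slowly simulated annealing must cool \cite{hajek}. Since $\cH$ is concave in each coordinate, every point of $\bbQ_n$ is joined to a vertex by a path on which $\cH$ does not increase. Continuous depths can therefore be computed with vertices as targets, and \eqref{eq:add} applies to them. The relaxation makes no local minimum deeper by more than $\rho$, and none shallower by more than $\lambda_{\max}(J)$.

\paragraph{Future Directions.}
Our proof shows that a low sequence of flips exists, but it gives neither a length bound nor an efficient construction. For $k\ge2$, we have not determined the best constant in Theorem~\ref{thm:main}(c). We also do not know whether the logarithm in Proposition~\ref{prop:higher} is needed.

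\section{Conclusion}

The relaxation of \cite{bmc} was designed to keep the one-flip local minima of an Ising problem. It also keeps the barriers between them and the persistent homology of the sublevel sets, with errors that do not depend on the number of spins. The barrier bounds are exactly sharp, and the homological bounds are sharp up to a factor of two.

\begin{thebibliography}{99}
\bibitem{ageev} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8:307--328, 2004.
\bibitem{alkhouri} I.~Alkhouri et al. Differentiable quadratic optimization for the maximum independent set problem. \emph{ICML}, 2025.
\bibitem{af} A.~Andreotti and T.~Frankel. The Lefschetz theorem on hyperplane sections. \emph{Ann. of Math.} 69:713--717, 1959.
\bibitem{baiyin} Z.~D. Bai and Y.~Q. Yin. Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix. \emph{Ann. Probab.} 16:1729--1741, 1988.
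\bibitem{bmc} D.~Banerjee, S.~Mahapatra and K.~N. Chaudhury. Local-minima-preserving continuous relaxation of Ising problems. arXiv:2606.30333, 2026.
\bibitem{bs} D.~Bienstock and P.~Seymour. Monotonicity in graph searching. \emph{J. Algorithms} 12:239--245, 1991.
\bibitem{chazal} F.~Chazal, V.~de~Silva, M.~Glisse and S.~Oudot. \emph{The Structure and Stability of Persistence Modules}. Springer, 2016.
\bibitem{dobrynin} D.~Dobrynin et al. Energy landscapes of combinatorial optimization in Ising machines. arXiv:2403.01320.
\bibitem{guruswami} V.~Guruswami, Karthik~C.~S., P.~Manurangsi, X.~Ren and K.~Wu. On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results. arXiv:2312.17140.
\bibitem{hajek} B.~Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.} 13:311--329, 1988.
\bibitem{kpp} A.~Kontogiannis, I.~Panageas and V.~Pollatos. The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285, 2026.
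\bibitem{liu} B.~Liu and D.~Xiao. iSTAR: an algebraic-collapse framework for variational reduction in quantum-inspired continuous Ising solvers. arXiv:2607.05448, 2026.
\bibitem{lucas} A.~Lucas. Ising formulations of many NP problems. \emph{Front. Phys.} 2:5, 2014.
\bibitem{milnor} J.~Milnor. \emph{Morse Theory}. Princeton University Press, 1963.
\bibitem{mirth} J.~Mirth et al. Representations of energy landscapes by sublevelset persistent homology: an example with n-alkanes. arXiv:2011.00918.
\bibitem{ragh} M.~Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. \emph{Oper. Res.} 17:680--684, 1969.
\bibitem{rosenberg} I.~G. Rosenberg. 0-1 optimization and non-linear programming. \emph{RAIRO} 6:95--97, 1972.
\bibitem{sun} Y.~Sun, I.~Alkhouri, C.-H. Huang, A.~Velasquez, S.~Jha and R.~Wang. Differentiable repairability \& mutations for scalable combinatorial optimization. arXiv:2605.06921, 2026.
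\bibitem{yamamura} A.~Yamamura, H.~Mabuchi and S.~Ganguli. Geometric landscape annealing as an optimization principle underlying the coherent Ising machine. arXiv:2309.08119.
\end{thebibliography}

\appendix
\section{Mathematical Proofs}\label{app}

Besides linear algebra and the basic properties of singular homology, we use Sard's theorem and the following fact \cite[Theorems~3.1, 3.2 and Remark~3.3]{milnor}.

\begin{quote}
\textbf{(M)} Let $\phi$ be a smooth function on a manifold, and let $a<b$ be regular values with $\phi^{-1}[a,b]$ compact. If every critical point in $\phi^{-1}[a,b]$ is nondegenerate of index at least $k+1$, then $\Ho_j(\{\phi\le b\},\{\phi\le a\})=0$ for $j\le k$.
\end{quote}

\subsection{Proof of Lemma~\ref{lem:tau}}

Let $S$ be the free set of $F$. For $y\in F$ put $B(y)=D(y)_S^{1/2}J_SD(y)_S^{1/2}$, so that $\tau(y)=\tr B(y)_+$. We first show that
\begin{equation}\label{eq:major}
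N\succeq0\ \text{ and }\ N\succeq J_S\quad\Longrightarrow\quad\tau(y)\le\sum_{i\in S}N_{ii}(1-y_i^2)\quad\text{for all }y\in F.
\end{equation}
The matrix $P=D(y)_S^{1/2}ND(y)_S^{1/2}$ satisfies $P\succeq0$ and $P\succeq B(y)$. Let $\Pi$ be the orthogonal projection onto the positive eigenspaces of $B(y)$. Then $\tau(y)=\tr(\Pi B(y))\le\tr(\Pi P)\le\tr P$, which is \eqref{eq:major}.

\emph{(i)} Take $N=(J_S)_+$ in \eqref{eq:major}, which gives $\tau\le\tr(J_S)_+$ on $F$. This trace is a sum of at most $k$ positive eigenvalues of $J_S$. By interlacing it is at most $\Lambda_k$.

\emph{(ii)} For $y\in F^\circ$, the matrix $B(y)$ is congruent to $J_S$, so its number of positive eigenvalues is constant. Near any point of $F^\circ$, a fixed contour in the right half-plane therefore encloses exactly the positive eigenvalues. Hence $\tau(y)=\frac1{2\pi\mathrm i}\oint z\tr\big((zI-B(y))^{-1}\big)\,dz$ is smooth.

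Fix $x\in F^\circ$ and set
\[
N=D(x)_S^{-1/2}\,B(x)_+\,D(x)_S^{-1/2},\qquad W=\Diag(N_{ii})_{i\in S}.
\]
Then $N\succeq0$ and $N\succeq J_S$, and \eqref{eq:major} holds with equality at $y=x$. The difference of its two sides thus has an interior minimum at $x$. This gives
\[
\nabla\tau(x)=-2Wx,\qquad\nabla^2\tau(x)\preceq-2W .
\]
In particular $x^\top\nabla\tau(x)\le0$.

\emph{(iii)} Let $M=N-J_S\succeq0$. Then
\[
\nabla^2(\cE+\tau)(x)\ \preceq\ -J_S-2W\ =\ M-N-2W\ \preceq\ M-2W .
\]
Because $J$ has zero diagonal, $M_{ii}=W_{ii}$. So we can write $M=W^{1/2}GW^{1/2}$, where $G\succeq0$ has unit diagonal. (If $W_{ii}=0$, then row $i$ of $M$ vanishes, and we take row and column $i$ of $G$ from the identity.)

Since $G\succeq0$ and $\tr G=m$, fewer than $m/2$ eigenvalues of $G$ exceed $2$. Thus the quadratic form $G-2I$ is nonpositive on a subspace of codimension less than $m/2$. The preimage of this subspace under $W^{1/2}$ has no larger codimension, and $M-2W=W^{1/2}(G-2I)W^{1/2}$ is nonpositive on it. The claim follows from the min-max principle. \qed

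\subsection{Proof of Lemma~\ref{lem:ferro}}

Since $J_S$ has at most one positive eigenvalue, we can write $J_S=vv^\top-M$ with $M\succeq0$. The zero diagonal gives $M_{ii}=v_i^2$, and hence $|M_{ij}|\le|v_iv_j|$. Choose $\sigma\in\{-1,1\}^S$ with $\sigma_iv_i=|v_i|$. Then $\sigma_i\sigma_jJ_{ij}\ge0$ for all $i,j\in S$.

Expand the quadratic $\cE$ about $x$, and average its values at the two vertices $\pm\sigma$ of $F$. This gives
\[
\cE_{\min}\ \le\ \cE(x)-x^\top\nabla\cE(x)-\tfrac12\big(\sigma^\top J_S\sigma+x^\top J_Sx\big).
\]
We have $(1-|x_ix_j|)^2-(1-x_i^2)(1-x_j^2)=(|x_i|-|x_j|)^2\ge0$. So, with $B=B(x)$ as in the previous proof,
\[
\sigma^\top J_S\sigma+x^\top J_Sx\ \ge\ \sum_{i,j\in S}|J_{ij}|\,(1-|x_ix_j|)\ \ge\ \sum_{i,j\in S}|B_{ij}|.
\]
By the triangle inequality, the last sum is at least the nuclear norm of $B$. That norm equals $2\tau(x)$ because $\tr B=0$. \qed

\subsection{Proof of Lemma~\ref{lem:push}}

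Add the missing faces to $L'$ one at a time, in order of increasing dimension. By the exact sequence of a triple, it suffices to treat the case $L=L'\cup F$ with $F\cap L'=\partial F$. The hypothesis cannot hold at a vertex, so $F=[-1,1]^m$ with $m\ge1$.

Let $U=L\cap\{g<c\}$, and let $z$ be a relative $j$-cycle of $(U,L'\cap U)$ with $j\le k$. Its support is compact, so $g\le c-6\delta$ there for some $\delta>0$. We show that the class of $z$ is zero.

\emph{Step 1: collapsing a collar.}
For $0<\theta<1$, define $R:L\to L$ by $R(x)=x/\max\{\|x\|_\infty,\theta\}$ on $F$ and $R(x)=x$ on $L'$. The straight-line homotopy from the identity to $R$ fixes $L'$ and moves points by at most $1-\theta$ in the sup norm. By uniform continuity, we can fix $\theta$ so that $g$ changes by at most $\delta$ along this homotopy. Let $C=[-\theta,\theta]^m\subseteq F^\circ$. Then $R(L\setminus C)\subseteq L'$.

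\emph{Step 2: a Morse function.}
Choose $\xi>0$ with $\xi m\,|\log(1-\theta^2)|\le\delta$. By Sard's theorem there is $v\in\R^m$ with $\|v\|_1\le\min\{\delta,\eta\}$ such that
\[
\phi(x)=g(x)+\xi\sum_{i=1}^m\log(1-x_i^2)+v^\top x
\]
has only nondegenerate critical points on $F^\circ$. We have $\phi\le g+\delta$ on $F^\circ$ and $\phi\ge g-2\delta$ on $C$. At a critical point,
\[
x^\top\nabla g(x)=2\xi\sum_i\frac{x_i^2}{1-x_i^2}-v^\top x\ \ge\ -\eta .
\]
So $\nabla^2g(x)$ has at least $k+1$ nonpositive eigenvalues. The logarithmic term has a negative definite Hessian. Hence every critical point of $\phi$ has index at least $k+1$.

Setting $\phi=-\infty$ on $L'$ gives a continuous map $L\to[-\infty,\infty)$. Write $L_t=\{\phi\le t\}$. Choose regular values $a<b$ with $a<\min_C\phi$ and $c-5\delta\le b\le c-4\delta$. The set $\phi^{-1}[a,b]$ is a compact subset of $F^\circ$. The closed set $L'$ lies in the interior of $L_a$, so it can be excised. Then (M) gives
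\begin{equation}\label{eq:morse}
\Ho_j(L_b,L_a)=0 .
\end{equation}

\emph{Step 3: returning to $g$.}
Put $Z=L'\cup\{x\in L:g(x)\le c-\delta\}$. Since $L_a$ misses $C$, we have $R(L_a)\subseteq L'$. For $x\in L_b\cap C$ we have $g(R(x))\le b+3\delta\le c-\delta$. Thus $R$ maps the pair $(L_b,L_a)$ into $(Z,L')$.

The chain $z$ lies in $L_b$, and its boundary lies in $L'\subseteq L_a$. By \eqref{eq:morse}, its image under $R$ is zero in $\Ho_j(Z,L')$. The homotopy of Step~1 fixes $L'$ and keeps the support of $z$ inside $\{g\le c-5\delta\}\subseteq Z$. So $z$ itself is zero in $\Ho_j(Z,L')$.

The closed set $Z\setminus U$ lies in $Z\cap\{g>c-\delta\}$, which is open in $Z$ and contained in $L'$. Excising it shows that $z$ is zero in $\Ho_j(Z\cap U,L'\cap U)$. It is then zero in $\Ho_j(U,L'\cap U)$, which proves \eqref{eq:push}.

\emph{Uniform limits.}
Let $g$ be a uniform limit of functions satisfying \eqref{eq:push}. Take a relative cycle for $g$ at level $c$, supported in $\{g<c-2\delta\}$ for some $\delta>0$. Choose an approximant $\tilde g$ with $|\tilde g-g|\le\delta$. The cycle lies in $\{\tilde g<c-\delta\}$, so it is a relative boundary there. That set is contained in $\{g<c\}$. \qed

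\subsection{Proof of Lemma~\ref{lem:concave}}

Suppose first that $c$ is not the energy of a vertex. Remove the relative interiors of the faces of $L$ that are not in $K_c$, in order of decreasing dimension. Each such face $F$ is maximal when it is removed, and it has a vertex with $g>c$.

If $F$ is that vertex, it does not meet $\{g<c\}$. Otherwise there is $p\in F^\circ$ with $g(p)>c$. For $x\in F$ with $g(x)<c$, concavity forces $g$ to decrease along the ray from $p$ beyond $x$. Radial projection from $p$ is therefore a deformation retraction of $F\cap\{g<c\}$ onto $\partial F\cap\{g<c\}$. It extends by the identity to the other faces. So no removal changes the homology of the sublevel set.

For general $c$, we have $K_{c'}=K_c$ for all $c'<c$ close enough to $c$. A relative cycle at level $c$ has compact support, so it is a relative cycle at such a level $c'$. There it is a relative boundary by the first case. \qed

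\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).}
We follow \cite{bmc} and keep track of the borderline case. Put $\kappa=-f'(1)>0$. Since $\cH$ is strictly concave in each coordinate, its local minimizers are vertices. Near a vertex $s$, write $x_i=s_i(1-t_i)$ with $t_i\ge0$. Then
\[
\cH(x)=\cE(s)+\sum_i\big(u_i(s)+\kappa\big)t_i+o(\|t\|).
\]
If all coefficients are positive, then $s\in\loc(\cH)$. If $u_i(s)+\kappa\le0$ for some $i$, then along edge $i$ the function $\cH$ is strictly concave with nonpositive initial slope. It decreases strictly, so $s\notin\loc(\cH)$.

Hence $\loc(\cH)=\{s:\max_i(-u_i(s))<\kappa\}$. This set contains $\loc(\cE)$, and it contains no other vertex exactly when $\kappa\le\gamma^*$.

\paragraph{Part (b), additive bounds.}
On an edge, $\cE$ is affine and $\cH\le\cE+\rho$. Following an optimal sequence of flips along edges gives $\Phi_\cH\le\Phi_\cE+\rho$.

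Now let $c>\Phi_\cH(s,s')$. Since $\cE\le\cH$, a path in $\{\cE<c\}$ joins $s$ to $s'$. On each face outside $Y_1$, the Hessian $-J_S$ of $\cE$ has at least two negative eigenvalues. Apply Lemma~\ref{lem:push} and Remark~\ref{rem:push} with $k=1$ to $g=\cE$ and the pair $(\bbQ_n,Y_1)$. We obtain that
\begin{equation}\label{eq:inY}
s\text{ and }s'\text{ are joined by a path in }Y_1\cap\{\cE<c\}.
\end{equation}
By Lemma~\ref{lem:tau}(i), we have $\cE+\tau<c+\lambda_{\max}(J)$ on this path. By Lemma~\ref{lem:tau}(iii), the Hessian of $\cE+\tau$ has at least two nonpositive eigenvalues on every open face of dimension at least two.

So Lemma~\ref{lem:push} applies to $g=\cE+\tau$ and the pair $(Y_1,\bbQ_n^{(1)})$. It gives a path from $s$ to $s'$ in $\bbQ_n^{(1)}$ on which $\cE<c+\lambda_{\max}(J)$. The vertices visited by this path contain a sequence of flips from $s$ to $s'$. Letting $c\downarrow\Phi_\cH(s,s')$ proves \eqref{eq:add}.

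\paragraph{Part (b), multiplicative bound.}
Put $e=\cE-\cE_{\min}\ge0$ and fix $\eta>0$. Choose a smooth $\chi:\R\to\R$ with $0\le\chi'\le1$, with $\chi=0$ on $[-2\eta,\infty)$, and with $\chi'=1$ on $(-\infty,-3\eta]$. Then $\chi(t)\le t+3\eta$ for all $t$. Define
\[
g=e+\tau+\chi(e-\tau),
\]
which is a smoothed form of $\min\{e+\tau,2e\}$. We have $g\le2e+3\eta$ everywhere, and $g=e$ on $\bbQ_n^{(1)}$.

Let $F\subseteq Y_1$ have dimension at least two, and let $x\in F^\circ$ satisfy $x^\top\nabla g(x)\ge-\eta$. Evaluating $\chi'$ at $e(x)-\tau(x)$ and using Lemma~\ref{lem:tau}(ii),
\[
-\eta\ \le\ (1+\chi')\,x^\top\nabla e+(1-\chi')\,x^\top\nabla\tau\ \le\ (1+\chi')\,x^\top\nabla e .
\]
So $x^\top\nabla e\ge-\eta$, and Lemma~\ref{lem:ferro} gives $e(x)-\tau(x)\ge-\eta$. Therefore $g=e+\tau$ near $x$. By Lemma~\ref{lem:tau}(iii), $\nabla^2g(x)$ has at least two nonpositive eigenvalues.

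Thus Lemma~\ref{lem:push} applies to $g$ and $(Y_1,\bbQ_n^{(1)})$ with $k=1$. On the path in \eqref{eq:inY} we have $g<2(c-\cE_{\min})+3\eta$. It follows that $\Phi_\cE(s,s')-\cE_{\min}<2(c-\cE_{\min})+3\eta$. Letting $\eta\downarrow0$ and $c\downarrow\Phi_\cH(s,s')$ proves \eqref{eq:mult}.

\paragraph{Part (c).}
Put $q=k-1$, $\ell=2k-1$ and $\varepsilon=\varepsilon_k$. Since $\ell\ge q+1$, we may identify $\Ho_q(K_c)$ with $\Ho_q(K_c^{(\ell)})$. On $K_c^{(\ell)}$ we have $\cE<c$, and at most $\ell$ coordinates differ from $\pm1$. Hence $K_c^{(\ell)}\subseteq X_{c+\ell\rho}$. Let $i_c$ be the map induced by this inclusion.

To define $r_c$, put $\psi(x)=\frac12\mu_\ell\sum_i(1-x_i^2)$. For a subcomplex $L$, consider the sets
\begin{align*}
V_0&=L\cap\{\cH<c\},&
V_1&=L\cap Y_k\cap\{\cH<c\},\\
V_2&=L\cap Y_k\cap\{\cH+\tau<c+\Lambda_k\},&
V_3&=L^{(\ell)}\cap Y_k\cap\{\cH+\tau<c+\Lambda_k\},\\
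V_4&=L^{(\ell)}\cap\{\cH+\psi<c+\varepsilon\},&
V_5&=L^{(\ell)}\cap K_{c+\varepsilon}\cap\{\cH+\psi<c+\varepsilon\}.
\end{align*}
We have $0\le\tau\le\Lambda_k$ on $Y_k$, and $\psi\le\ell\mu_\ell/2$ on $L^{(\ell)}$. Therefore
\begin{equation}\label{eq:zigzag}
V_0\supseteq V_1\subseteq V_2\supseteq V_3\subseteq V_4\supseteq V_5\subseteq K^{(\ell)}_{c+\varepsilon}.
\end{equation}
We claim that the three reversed inclusions are isomorphisms on $\Ho_q$. The Bernstein polynomials of $f$ are concave and converge uniformly to $f$. By the last sentence of Lemma~\ref{lem:push}, we may thus assume that $f$ is smooth when we check the hypothesis of that lemma. The attractor then adds a negative semidefinite term to each Hessian.
\begin{itemize}
\item $V_1\subseteq V_0$. On faces outside $Y_k$, the Hessian of $\cH$ has at least $k+1$ negative eigenvalues. Apply Lemma~\ref{lem:push}.
\item $V_3\subseteq V_2$. On open faces of dimension $m\ge2k$, the Hessian of $\cH+\tau$ has more than $m/2\ge k$ nonpositive eigenvalues by Lemma~\ref{lem:tau}(iii). Apply Lemma~\ref{lem:push}.
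\item $V_5\subseteq V_4$. On faces of dimension at most $\ell$, the Hessian of $\cE+\psi$ is $-J_S-\mu_\ell I\preceq0$. So $\cH+\psi$ is concave there, and it equals $\cE$ at vertices. Apply Lemma~\ref{lem:concave}.
\end{itemize}
Hence \eqref{eq:zigzag} defines a map $\Ho_q(L\cap X_c)\to\Ho_q(K_{c+\varepsilon})$. All the sets grow with $c$ and with $L$, so this map commutes with raising $c$ and with enlarging $L$. Let $r_c$ be the map for $L=\bbQ_n$.

Every set in \eqref{eq:zigzag} lies in $X_{c+\varepsilon+\ell\rho}$. So $i_{c+\varepsilon}\,r_c$ is induced by inclusion.

For the other composite, form \eqref{eq:zigzag} at level $c'=c+\ell\rho$ with $L=K_c^{(\ell)}$. Then $V_0=L$. By compatibility with enlarging $L$, the resulting map is $r_{c'}\,i_c$. Every set in this chain lies in $K^{(\ell)}_{c'+\varepsilon}$, so this map is also induced by inclusion. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

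\emph{(i)} Take $\cE(x)=-x_1x_2$ on $\bbQ_3$. Any sequence of flips from $(-1,-1,1)$ to $(1,1,1)$ visits a state with $s_1\ne s_2$, so $\Phi_\cE=1$. The straight segment gives $\Phi_\cH\le2\rho$. Every path meets $\{x_1=0\}$, so $\Phi_\cH\ge0$.

For the pair $(1,1,\pm1)$ we have $\Phi_\cE=-1$. Every path meets $\{x_3=0\}$, where $\cH\ge-1+\rho$. Together with \eqref{eq:add}, this gives $\Phi_\cH=-1+\rho$.

\emph{(ii)} Split the spins into $k$ blocks of size $2k$. Put $J_{ij}=1$ for distinct $i,j$ in the same block, and $J_{ij}=0$ otherwise. The eigenvalues of $J$ are $2k-1$, with multiplicity $k$, and $-1$. So $\|J\|=2k-1$ and $\varepsilon_k\le(k+\frac12)(2k-1)<2k^2$.

Let $M:\R^n\to\R^k$ list the block sums. At vertices, $\cE(s)=k^2-\frac12\|Ms\|_2^2$. On the vertices of a face, each block sum takes a set of consecutive even values, independently of the other blocks. So a face that meets $\{Mx=0\}$ has a vertex with $Ms=0$. That vertex has energy $k^2$. Hence $M$ maps $K_c$ into $\R^k\setminus\{0\}$ whenever $c\le k^2$.

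In each block, choose a monotone edge path from all minus to all plus. The product of these paths is a subcomplex, which $M$ maps homeomorphically onto $[-2k,2k]^k$. Let $\Sigma$ be its boundary sphere. Each vertex of $\Sigma$ has some block sum equal to $\pm2k$, so its energy is at most $-k^2$. Thus $\Sigma\subseteq K_c$ whenever $c>-k^2$.

The map $M:\Sigma\to\R^k\setminus\{0\}$ is a homotopy equivalence. It follows that
\begin{equation}\label{eq:rank}
\operatorname{rank}\big(\Ho_{k-1}(K_c)\to\Ho_{k-1}(K_{c'})\big)\ \ge\ \dim\Ho_{k-1}(\Sigma)\ >\ \dim\Ho_{k-1}(\text{point})
\end{equation}
for $-k^2<c\le c'\le k^2$.

On the other hand, $\cH-n\rho$ is a homogeneous quadratic. So $X_t$ is star-shaped about the origin for every $t>n\rho$. Suppose there were an interleaving with $\alpha\le k^2$ and $\beta<k^2-n\rho$. Take $t=k^2-\beta$, $c=t-\alpha$ and $c'=k^2$. The map in \eqref{eq:rank} would then factor through the homology of the contractible set $X_t$, a contradiction. \qed

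\subsection{Proof of Proposition~\ref{prop:higher}}

The first inequality follows by moving along edges, as before. For the second, put
\[
P(x)=\tfrac32\,\nu\log\Big(1+\sum_i(1-x_i^2)\Big),\qquad\text{so that}\quad0\le P\le\tfrac32\,\nu\log(n+1).
\]
On a face of dimension $m\ge2$, the argument of the logarithm is at most $m+1$. Since the logarithm is concave, $\nabla^2P\preceq-\frac{3\nu}{m+1}I$ there.

The Hessian of $\cE$ on this face has trace zero and smallest eigenvalue at least $-\nu$. Its second smallest eigenvalue is therefore at most $\frac{\nu}{m-1}\le\frac{3\nu}{m+1}$. So $\nabla^2(\cE+P)$ has at least two nonpositive eigenvalues.

Apply Lemma~\ref{lem:push} with $k=1$ to $g=\cE+P$ and $(\bbQ_n,\bbQ_n^{(1)})$. Two vertices joined in $\{\cH<c\}$ are then joined in $\bbQ_n^{(1)}\cap\{\cE<c+\frac32\nu\log(n+1)\}$. Letting $c\downarrow\Phi_\cH$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:cutwidth}}

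Take $J=A/2$, $h=0$ and $f=0$. Then $\cE(s)=\cut(s)-m/2$, and $\cE(t,\dots,t)=-mt^2/2\le0$. Let $V$ be the vertex set of the graph. By \eqref{eq:add}, there are sets $\emptyset=S_0,\dots,S_T=V$ with $|S_t\setminus S_{t-1}|\le1$ and $\cut(S_t)\le(m+\lambda_{\max}(A))/2$.

We make the sequence increasing by the uncrossing argument of Bienstock and Seymour \cite{bs}. Among such sequences of length $T$, minimize first $\sum_t\cut(S_t)$ and then $\sum_t|S_t|$. Replacing $S_t$ by $S_{t-1}\cup S_t$ preserves the endpoints and the step condition. So minimality gives $\cut(S_{t-1}\cup S_t)\ge\cut(S_t)$. Submodularity of the cut function then gives $\cut(S_{t-1}\cap S_t)\le\cut(S_{t-1})$.

Replacing $S_{t-1}$ by $S_{t-1}\cap S_t$ also preserves the endpoints and the step condition. Minimality therefore forces $S_{t-1}\subseteq S_t$, and the sequence defines an ordering. Finally, $\lambda_{\max}(A)^2\le\tr A^2=2m$. \qed

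\end{document}
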